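# Lower Bounds for Two-Iteration Alternating Least Squares from Any Data-Independent Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Arvanitakis, Srinivas and Vijayaraghavan (NeurIPS 2025) proved that two iterations of parallel Alternating Least Squares (ALS), from a Gaussian start, fit a mildly conditioned $n\times n\times n$ tensor of rank $r\ll n$ with $k=O(r^2)$ terms. We show that no other data-independent start improves this two-iteration guarantee by more than a constant factor. If the factor matrices are drawn from any distribution with a density, an exact fit within two iterations requires $k\ge r(r+5)/6$. For $k\le r^2/24$, with high probability the error exceeds a positive, non-explicit threshold that does not depend on the start. Conversely, an explicit start succeeds with $k=r(r+1)/2$ whenever the third factor matrix has independent columns.

The lower bound is one case of a tight tradeoff. When two factor matrices consist of degree-$D$ polynomial features of the individual components and the third is found by least squares, an exact fit of generic inputs takes $\Theta(r+r^2/D)$ terms. For random orthogonal tensors with $n\ge 2r+2$, this gives the optimal width $\Theta(r+r^2/2^t)$ for methods that use $t$ rounds of tensor contractions, data-independent linear combinations, and one final least squares solve.

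## 1 Introduction

Giving a model more parameters than it needs can turn a hard non-convex problem into an easy one. Tensor decomposition is a convenient place to ask how many more are required. Given
$$T=\sum_{j=1}^r a_j\otimes b_j\otimes c_j\in\mathbb R^{n\times n\times n},$$
one chooses a *width* $k\ge r$ and minimizes
$$\Big\|T-\sum_{i=1}^k x_i\otimes y_i\otimes z_i\Big\|_F^2. \tag{1}$$
ALS does so by repeatedly solving for one factor matrix with the other two held fixed.

Arvanitakis, Srinivas and Vijayaraghavan [ASV25] showed that the parallel version of ALS reaches objective value zero with $k=O(r^2)$. Their proof needs only two iterations. The first moves the Gaussian columns into the spans of the true factors. The products $x_i\otimes y_i$ then span all $r^2$ matrices $a_l\otimes b_m$, so the second iteration fits $T$ exactly. They ask whether the width can be reduced.

There appears to be room, since the fit uses only the $r$ matrices $a_j\otimes b_j$. A Gaussian start captures these only by capturing all $r^2$. A start with carefully correlated columns might do much better, as structured sketches and fast bilinear algorithms often do.

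**Question.** *Can a better initialization make the two-iteration guarantee hold with $k=o(r^2)$?*

The answer is no for every initialization that is independent of the tensor. Our contributions are as follows.

- **A lower bound for all such initializations.** For factors drawn from any density, an exact fit in two iterations needs $k-r\ge\frac13\binom r2$. A quadratic bound persists even if the start is tuned to the target accuracy, once that accuracy is small enough.
- **A better initialization.** Tying together the columns of two initial factor matrices achieves $k-r=\binom r2$, when the third true factor matrix has independent columns. This is about half the width that a Gaussian start needs, and it tolerates noise.
- **A tight tradeoff between degree and width.** The first iteration computes quadratic features of the components. With features of degree $D$, the optimal width is $\Theta(r+r^2/D)$. For random orthogonal tensors in dimension $n\ge2r+2$, this determines the width needed after $t$ rounds of contractions with fixed linear mixing.

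Our ALS lower bounds concern the first two iterations of the parallel algorithm, at small error. They do not rule out convergence over many iterations at smaller width, and they do not cover sequential ALS.

Counting dimensions cannot prove these bounds, because features of high degree do succeed with $2r-1$ terms. The proof has to use the degree. We arrange the data in an $r\times r$ grid of vectors in $\mathbb R^k$. An exact fit means that each diagonal entry is independent of all other entries. When $k$ is small, the off-diagonal entries satisfy linear relations. Each such relation must break down when two components collide, since otherwise it would express a diagonal entry through the others. This forces a new polynomial factor for each component, and all these factors divide a single determinant of small degree.

### 1.1 Related Work

**Overparameterized ALS.** The closest work is [ASV25]. Its experiments place the threshold for Gaussian starts at $r^2$, but it proves no lower bound. The same authors posed the width needed for eventual convergence as an open problem [ASV26]. Zhang et al. [ZTY+26] report progress on that problem, including a lower bound for a constrained ALS in which one factor is confined to the span of its Gaussian initialization. Our bound leaves the updates unmodified and covers every data-independent start, but it limits the number of iterations.

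**Sketching and other algorithms.** Polynomial-time bicriteria algorithms with $O(r^2)$ terms appear in [BCV14, SWZ19]. The one in [SWZ19] pairs up the columns of two sketched flattenings and solves for the third factor. Our lower bound applies to every choice of data-independent sketches and pairings in this template. Simultaneous diagonalization [LRA93] attains $k=r$ by computing eigenvectors, which places it outside our models.

**Other lower bounds.** Wang et al. [WWL+20] prove a width lower bound in the lazy training regime. Wein [Wei23] proves low-degree hardness of estimating a component of an overcomplete tensor. In our setting the factors are independent and the final least squares solve is unrestricted.

**Sources of the techniques.** Our degree-$D$ construction is a block form of multiplication by evaluation and interpolation [Too63], related to tangential interpolation with Loewner matrices [MA07]. Its endpoint $2r-1$ is the classical bilinear complexity of a degree-$r$ simple extension of an infinite field [FZ77, Win77]. The tied start resembles the symmetrization of multi-view moments in [AGH+14]. Treating approximations by truncated power series is standard in the study of border rank [BCS97].

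## 2 Algorithm, Results, and Preliminaries

We study the algorithm of [ASV25] in exact arithmetic, with the start left free. Here $T_{(1)},T_{(2)},T_{(3)}$ are the $n\times n^2$ flattenings of $T$, $\odot$ is the Khatri–Rao product, and $\dagger$ is the pseudoinverse.

---

**Algorithm 1** Parallel ALS

**Require:** $T$, a tolerance $\varepsilon$, and a start $X^{(0)},Y^{(0)},Z^{(0)}\in\mathbb R^{n\times k}$. For $t=0,1,\dots$:

1. Solve the three least squares problems:
$$X^{(t+1)}=T_{(1)}(Y^{(t)}\odot Z^{(t)})^{\dagger\top},\quad Y^{(t+1)}=T_{(2)}(X^{(t)}\odot Z^{(t)})^{\dagger\top},\quad Z^{(t+1)}=T_{(3)}(X^{(t)}\odot Y^{(t)})^{\dagger\top}.$$
2. If one of them has value at most $\varepsilon$, return its solution and the two matrices it held fixed.

---

Write $\operatorname{err}(X,Y)$ for the minimum of (1) over $Z$. Let $\operatorname{err}_2(T)$ be the smallest of the six least squares values in the first two iterations.

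**Theorem 2.1** (Lower bound for every start). *Let $n\ge r\ge2$, and let the factor matrices $(A,B,C)$ of $T$ be drawn from a distribution $\mu$ with a density on $(\mathbb R^{n\times r})^3$.*

*(a) If $k<r(r+5)/6$, then for every start, $\operatorname{err}_2(T)>0$ almost surely.*

*(b) For every $\delta>0$ there is $\varepsilon=\varepsilon(\mu,\delta)>0$ such that every start with $k\le r^2/24$ has $\Pr[\operatorname{err}_2(T)\le\varepsilon]\le\delta$.*

By conditioning, both parts hold for random starts independent of $T$. The distribution $\mu$ may be a smoothed instance, or it may be supported on factors of condition number at most $2$. In (b), the start may depend on $\varepsilon$ and be arbitrarily ill-conditioned.

For the upper bound, let $k=\binom{r+1}2$, and let $S\in\mathbb R^{r\times k}$ have columns $e_l+e_m$ for $l\le m$. Draw $x,y\in\mathbb R^n$ and $G\in\mathbb R^{n\times r}$ with independent standard Gaussian entries. The *tied start* is
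$$X^{(0)}=x\mathbf 1^\top,\qquad Y^{(0)}=y\mathbf 1^\top,\qquad Z^{(0)}=(GS)^{\dagger\top}.$$

**Theorem 2.2** (Guarantee for the tied start). *Let $T=\sum_{j=1}^r w_j\,a_j\otimes b_j\otimes c_j+E$, where $w_j\ge0$, the vectors $a_j,b_j,c_j$ have unit length, and $\sigma_r(C)>0$. For $\delta\in(0,1)$, with probability at least $1-\delta$ the tied start gives*
$$\operatorname{err}_2(T)\le O\!\left(\frac{r^6}{\delta^5\sigma_r(C)^2}\right)\|E\|_F^2.$$
*In particular, the fit is almost surely exact when $E=0$.*

Theorem 2.1 follows from a more general statement. A *feature scheme* of degree $D$ and width $k$ is a list of real polynomials $f_1,g_1,\dots,f_k,g_k$ on some $\mathbb R^N$, each of degree at most $D$. For $\mathbf p=(p_1,\dots,p_r)\in(\mathbb R^N)^r$, define the $r\times k$ matrices $\Xi=(f_i(p_j))_{j,i}$ and $\Upsilon=(g_i(p_j))_{j,i}$. Put
$$\mathcal W(\mathbf p)=\operatorname{span}\{\Xi_i\Upsilon_i^\top:i\le k\},\qquad \operatorname{res}(\mathbf p)=\sum_{j=1}^r\operatorname{dist}_F\big(e_je_j^\top,\mathcal W(\mathbf p)\big)^2.$$
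The point $p_j$ describes the $j$-th component of $T$, and the scheme proposes $X=A\Xi$ and $Y=B\Upsilon$.

**Theorem 2.3** (Degree versus width). *Let $r\ge2$ and $D\ge1$.*

*(a) If a scheme of degree $D$ and width $k$ has $\operatorname{res}=0$ on a set of positive measure, then*
$$k\ge\max\Big\{2r-1,\ r+\frac1{D+1}\binom r2\Big\}.$$

*(b) Fix $N$, a density on $(\mathbb R^N)^r$, and $\delta>0$. There is $\eta>0$ such that every scheme on $\mathbb R^N$ of degree $D$ and width $k\le r^2/(8(D+1))$ has $\Pr[\operatorname{res}\le\eta]\le\delta$.*

*(c) Some scheme of degree $D$ and width at most $2r^2/D+5r$ has $\operatorname{res}=0$ almost everywhere. For $D\ge2r-1$, width $2r-1$ suffices.*

For orthogonal tensors, degree corresponds to a number of rounds. A *$t$-round contraction method* begins with at most $n-r$ vectors in each mode. In each round it computes any finite number of contractions $T(\cdot,y,z)$, $T(x,\cdot,z)$, $T(x,y,\cdot)$ of vectors available before that round. It may take linear combinations within a mode at any time. Finally it selects $k$ columns each for $X$ and $Y$, and solves for $Z$. The starting vectors, coefficients and selections may be random, but are independent of $T$. Parallel tensor power iteration followed by a least squares fit is an example.

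**Theorem 2.4** (Rounds versus width). *Let $r\ge2$, $n\ge2r+2$ and $t\ge1$. Let $A,B,C$ be independent uniformly random $n\times r$ matrices with orthonormal columns. A $t$-round contraction method that fits $T$ exactly with positive probability has*
$$k\ge r+\frac1{2^t+1}\binom r2.$$
*Some $t$-round contraction method with $k\le8r^2/2^t+5r$ fits $T$ exactly with probability one.*

### 2.1 Notation and Preliminaries

A subscript on a matrix denotes a column, and $\sigma_r$ is the $r$-th largest singular value. Contractions are given by $T(\cdot,y,z)=T_{(1)}(y\otimes z)$ and its analogues. Matrices drawn from a density on $\mathbb R^{n\times r}$ have full column rank almost surely.

For a field $F$ and an integer $M\ge1$, let $F_M=F[\tau]/(\tau^M)$. An $F_M$-module is an $F$-vector space with an operator $\tau$ satisfying $\tau^M=0$. We write $\langle\cdot\rangle$ for the submodule generated by a set. For $M=1$ this is the linear span. Inclusions, dimensions and numbers of generators are unchanged when $F$ is enlarged. We use two standard facts about a module generated by $u$ elements.

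- **(G1)** Each of its submodules is generated by at most $u$ elements.
- **(G2)** Each of its generating sets contains a generating subset of size at most $u$.

The first holds because $F[\tau]$ is a principal ideal domain. The second follows from Nakayama's lemma.

## 3 Analysis of the Algorithm

This section derives the algorithmic lower bounds from Theorem 2.3.

**Lemma 3.1.** *Let $A,B,C$ have full column rank. If $A^\dagger X=\Xi$ and $B^\dagger Y=\Upsilon$, then*
$$\operatorname{err}(X,Y)\ge\big(\sigma_r(A)\sigma_r(B)\sigma_r(C)\big)^2\operatorname{res}(\mathbf p).$$
*If $\operatorname{res}(\mathbf p)=0$, then $\operatorname{err}(AD_1\Xi,BD_2\Upsilon)=0$ for all invertible diagonal $D_1,D_2$.*

*Proof.* Apply $A^\dagger\otimes B^\dagger\otimes C^\dagger$ to the residual in (1). The $j$-th slice of the result is $e_je_j^\top$ minus an element of $\mathcal W(\mathbf p)$, which gives the inequality. For the second claim, every $a_j\otimes b_j$ lies in the span of the $x_i\otimes y_i$, and hence so does every slice of $T$. $\square$

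**Proof of Theorem 2.1.** By symmetry among the modes, it suffices to treat the pairs $(X^{(0)},Y^{(0)})$ and $(X^{(1)},Y^{(1)})$ and take a union bound.

In both parts $k<n^2$, so some unit vector $w$ is orthogonal to the columns of $X^{(0)}\odot Y^{(0)}$. Then $\operatorname{err}(X^{(0)},Y^{(0)})\ge\|T_{(3)}w\|^2$. The right side is a nonzero polynomial in $(A,B,C)$, so it is almost surely positive. By Fact A.1, the probability that it is at most $\varepsilon$ tends to zero with $\varepsilon$, uniformly in $w$.

Next, $X^{(1)}=T_{(1)}\Omega$ and $Y^{(1)}=T_{(2)}\Omega'$, where $\Omega,\Omega'$ depend only on the start. Therefore
$$x_i^{(1)}=\sum_j\big(\Omega_i^\top(b_j\otimes c_j)\big)a_j,\qquad y_i^{(1)}=\sum_j\big(\Omega_i'^{\top}(a_j\otimes c_j)\big)b_j.$$
This is a scheme of degree $2$ in the points $p_j=(a_j,b_j,c_j)\in\mathbb R^{3n}$. Part (a) follows from Theorem 2.3(a) and Lemma 3.1, since $r+\frac13\binom r2=r(r+5)/6$.

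For (b), choose $\sigma>0$ so that $\sigma_r(A)\sigma_r(B)\sigma_r(C)\ge\sigma$ except with probability $\delta/7$. Take $\eta$ from Theorem 2.3(b) with failure probability $\delta/7$. Finally take $\varepsilon\le\sigma^2\eta$ small enough that each first-iteration value is at most $\varepsilon$ with probability at most $\delta/7$. $\square$

The proof used nothing about $\Omega,\Omega'$ except that they are fixed. The same bounds therefore hold for arbitrary data-independent sketches of two flattenings.

**Proof of the lower bound in Theorem 2.4.** Condition on the method's randomness. In each mode, fix an orthonormal basis of an $(n-r)$-dimensional space containing the starting vectors. Let $p_j$ list the inner products of $a_j,b_j,c_j$ with these bases. The tuple $\mathbf p$ has a density by Fact A.2.

We claim that each first-mode vector $x$ available after $t$ rounds satisfies $a_j^\top x=f(p_j)$ for all $j$, where $f$ is a fixed polynomial of degree at most $2^t$, and likewise in the other modes. This holds for $t=0$. Linear combinations preserve it, and orthonormality gives
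$$a_j^\top T(\cdot,y,z)=(b_j^\top y)(c_j^\top z),$$
so a round at most doubles the degree. Now apply Lemma 3.1 and Theorem 2.3(a). $\square$

## 4 Width Lower Bound through Counting Polynomial Factors

Given a scheme, put $\varphi(p,q)=(f_i(p)g_i(q))_{i\le k}$. The matrix $e_je_j^\top$ lies in $\mathcal W(\mathbf p)$ exactly when some linear functional is $1$ on $\varphi(p_j,p_j)$ and $0$ on every other $\varphi(p_l,p_m)$. This leads to the following algebraic problem.

From now on $p,q,p_1,\dots,p_r$ are vectors of independent indeterminates. Let $K_s=\mathbb R(p_1,\dots,p_s)$, and let $F$ be the field generated by all the indeterminates. Let $\varphi$ be a vector of $k$ polynomials in $\mathbb R[p,q][\tau]/(\tau^M)$, of degree at most $D$ in $p$. Write $\varphi_{lm}=\varphi(p_l,p_m)\in F_M^k$. Call $\varphi$ *separated* if
$$\varphi_{jj}\notin\langle\varphi_{lm}:(l,m)\ne(j,j)\rangle\qquad\text{for every }j\le r.$$
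Exact schemes give separated vectors with $M=1$. Families of schemes whose error tends to zero give separated vectors for some larger $M$. Both reductions are proved in Appendix B.2.

**Theorem 4.1.** *Let $r\ge2$ and $D\ge1$. If $\varphi$ is separated, then $k>r^2/(8(D+1))$. If also $M=1$, then $k\ge\max\{2r-1,\ r+\binom r2/(D+1)\}$.*

We reveal the grid one point at a time. Define
$$\mathcal B_s=\langle\varphi_{lm}:l,m\le s,\ l\ne m\rangle,\quad U_s(p)=\langle\varphi(p,p_m):m\le s\rangle,\quad W_s(q)=\langle\varphi(q,p_m),\varphi(p_m,q):m\le s\rangle.$$
Thus $\mathcal B_s$ is generated by the off-diagonal entries seen so far, $U_s$ by a new row, and $W_s$ by a new row and column. For $1\le s<r$, let $u_s$ be the least number of generators of $(\mathcal B_s+U_s(p))/\mathcal B_s$. The argument splits according to whether
$$\varphi(p,q)\in\mathcal B_s+U_s(p)+W_s(q). \tag{$R_s$}$$
Permuting the indeterminates preserves all inclusions, and we use this freely. In the next three lemmas $\varphi$ is separated.

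**Lemma 4.2** (Counting generators).

1. *If $(R_s)$ fails, then $u_s=s$.*
2. *For every $1\le s<r$, we have $k\ge(s+1)u_s/2$.*
3. *If $M=1$, then $k\ge r+\sum_{s=1}^{r-1}u_s$.*

*Proof.* (1) Rename $q$ as $p_{s+1}$. Then $\varphi(p,p_{s+1})\notin\mathcal B_{s+1}+U_s(p)$. By symmetry, none of $\varphi(p,p_1),\dots,\varphi(p,p_s)$ is generated by the others modulo $\mathcal B_{s+1}$, and hence none is modulo $\mathcal B_s$. Now use (G2).

(2) By (G1) and (G2), at most $k$ of its defining vectors $\varphi_{lm}$ generate $\mathcal B_{s+1}$. Those that involve the index $s+1$ generate $\mathcal B_{s+1}/\mathcal B_s$. This quotient contains the image of $U_s(p_{s+1})$, so by (G1) there are at least $u_s$ of them. The same holds for each of the $s+1$ indices, and each vector involves two indices.

(3) We have $\dim\mathcal B_{s+1}-\dim\mathcal B_s\ge u_s$, and the $r$ diagonal vectors are independent modulo $\mathcal B_r$. $\square$

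**Lemma 4.3** (One factor per point). *If $M=1$ and $(R_s)$ holds, then $Du_s\ge r-s$.*

*Proof.* For $s\le t\le r$, put $\mathcal U_t=\mathcal B_t+U_s(p)$. Choose a basis of $\mathcal U_s$ made of defining vectors of $\mathcal B_s$ and exactly $u_s$ of the vectors $\varphi(p,p_m)$. Extend it successively to a basis of each $\mathcal U_t$, adding only defining vectors of $\mathcal B_t$.

Let $\gamma_t\in K_t[p]$ be the greatest common divisor of the maximal minors of the $t$-th basis, with $\gamma_t=1$ for an empty basis. Only $u_s$ basis vectors depend on $p$, so
$$\deg\gamma_t\le Du_s.$$
Laplace expansion shows that $\gamma_{t-1}$ divides $\gamma_t$ in $K_t[p]$.

Fix $t>s$. Since $W_s(p_t)\subseteq\mathcal B_t$, relation $(R_s)$ gives $\varphi(p,p_t)\in\mathcal U_t$. Expand this vector in the $t$-th basis. By Cramer's rule, the reduced denominator of each coefficient divides every maximal minor, and hence divides $\gamma_t$. So $\gamma_t(p)\varphi(p,p_t)$ is a combination of the basis vectors with coefficients in $K_t[p]$.

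Substitute $p=p_t$. Every basis vector becomes an off-diagonal entry of the grid, so $\gamma_t(p_t)\varphi_{tt}\in\mathcal B_t$. Separation forces $\gamma_t(p_t)=0$. However, $\gamma_{t-1}(p_t)\ne0$, because $\gamma_{t-1}$ is a nonzero polynomial over $K_{t-1}$ and $p_t$ consists of new indeterminates. Hence $\gamma_t/\gamma_{t-1}$ is not constant in $p$. The degree rises at each of the $r-s$ steps. $\square$

For $M>1$, we could regard the modules as vector spaces and argue in the same way, but the bound would lose a factor of $M$. The next lemma has no such loss. This is what makes Theorem 2.1(b) uniform over all starts.

**Lemma 4.4** (Bound independent of $M$). *If $(R_s)$ holds, then $(D+1)u_s\ge r-s$.*

The proof is in Appendix B.1. It shows that $(D+1)u_s$ additional points absorb every pole of the relation $(R_s)$ that involves both $p$ and $q$. One can then set $q=p$, which contradicts separation if any point is left over.

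**Proof of Theorem 4.1.** Take $s=\lfloor r/2\rfloor$, so that $s\ge(r-s)/(D+1)$. Lemmas 4.2 and 4.4 give
$$k\ge\frac{(s+1)(r-s)}{2(D+1)}>\frac{r^2}{8(D+1)}.$$

If $M=1$, Lemmas 4.2 and 4.3 give $u_s\ge\min\{s,\lceil(r-s)/D\rceil\}$ for every $1\le s<r$. For an integer $i\ge0$, this minimum exceeds $i$ exactly when $i+1\le s\le r-1-Di$. Therefore
$$k-r\ge\sum_{i\ge0}\big(r-1-(D+1)i\big)_+\ge\frac1{D+1}\sum_{j\ge0}(r-1-j)_+=\frac1{D+1}\binom r2.$$
The term $i=0$ alone gives $k\ge2r-1$. $\square$

## 5 Conclusion

Among data-independent starts, the least width at which parallel ALS fits a generic rank-$r$ tensor in two iterations lies between $r(r+5)/6$ and $r(r+1)/2$. The exponent in the two-iteration guarantee of [ASV25] is thus optimal, although the Gaussian start is not. Within feature schemes, further savings are proportional to the degree of the features, until the width is linear.

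We have not determined the constant between $1/6$ and $1/2$. The threshold $\varepsilon$ in Theorem 2.1(b) comes from compactness, and an explicit bound would be valuable. It is also open whether some start gives an exact fit with $o(r^2)$ terms in three iterations. At that point the features depend on all components at once, and our argument no longer applies.

# A More Preliminaries

**Fact A.1.** *Let $\mathcal P$ be a compact set of pairs $(P,Q)$ of nonzero, nonnegative polynomials of bounded degree, and let $\mathbf p$ have a density. Then $\sup_{\mathcal P}\Pr[P(\mathbf p)\le\eta Q(\mathbf p)]\to0$ as $\eta\to0$.*

*Proof.* Otherwise the probability stays bounded below along a sequence with $\eta_i\to0$ and $(P_i,Q_i)\to(P,Q)\in\mathcal P$. Since $P>0$ almost everywhere, the indicators of these events tend to zero almost everywhere. This contradicts dominated convergence. $\square$

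**Fact A.2.** *For $n>r$, the first $n-r$ rows of a uniformly random $n\times r$ matrix with orthonormal columns have a density.*

*Proof.* Every block of spectral norm less than $1$ can be completed using the last $r$ rows. So the projection from the Stiefel manifold has an image with nonempty interior, and by Sard's theorem it is a submersion somewhere. The projection is analytic and the manifold is connected, so it is a submersion almost everywhere. $\square$

**Fact A.3** (Curve selection [Mil68, Lemma 3.1]). *Let $\mathcal Z\subseteq\mathbb R^d$ be defined by finitely many polynomial equations and strict inequalities, and let $z_0$ lie in its closure. There is a real analytic curve $z(\tau)$, $0\le\tau<\tau_0$, with $z(0)=z_0$ and $z(\tau)\in\mathcal Z$ for $\tau>0$.*

**Fact A.4.** *Let $L$ be a field and $\Theta$ an $a\times u$ matrix over the Laurent series $L((\tau))$. Consider the $L[[\tau]]$-module generated by its columns in $\big(L((\tau))/L[[\tau]]\big)^a$. Its dimension over $L$ is the largest pole order of a minor of $\Theta$ of any size, counting the empty minor $1$.*

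*Proof.* Both quantities are invariant under invertible row and column operations over $L[[\tau]]$. For a Smith normal form with nonzero diagonal entries $\tau^{e_i}$, both equal $\sum_i\max\{0,-e_i\}$. $\square$

# B Analysis and Proofs

## B.1 Proof of Lemma 4.4

Write $u=u_s$, $K=K_s$ and $t=(D+1)u$. Suppose for contradiction that $r-s\ge t+1$. Rename $p_{s+1},\dots,p_{s+t+1}$ as $q_1,\dots,q_{t+1}$.

We work in $\mathcal E=K_M^k/\mathcal B_s$, extending scalars as needed. In a fixed $K$-basis of $\mathcal E$, the images of $\varphi(p,q)$, $\varphi(p,p_m)$ and $\varphi(p_m,q)$, for $m\le s$, have entries that are polynomials over $K$. The degree in $p$ is still at most $D$.

Let $U(p)$ and $W(q)$ be the images of $U_s(p)$ and $W_s(q)$. Using (G2), fix $u$ of the vectors $\varphi(p,p_m)$ as the generators of $U(p)$. Put
$$\mathcal S_j=W(q_1)+\dots+W(q_j).$$

**Claim B.1.** $U(p)\cap\big(\mathcal S_{Du}+W(q)\big)\subseteq\mathcal S_t$.

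*Proof.* Call the left side $J(q)$. The sum $J(q)+J(q_{Du+1})+\dots+J(q_t)$ has $u+1$ summands and is a submodule of $U(p)$. By (G1) and (G2), it is generated by at most $u$ elements of the union of the summands. So one summand is contained in the sum of the others. Permuting $q,q_{Du+1},\dots,q_t$ shows that this is true of $J(q)$. All the other summands lie in $\mathcal S_t$. $\square$

Let $\Gamma$ be the matrix whose columns are the generators of $U(p)$, $W(q)$ and $\mathcal S_{Du}$, together with their multiples by powers of $\tau$. Call an irreducible polynomial $h\in K[p,q]$ *mixed* if it involves both $p$ and $q$. Such a polynomial stays irreducible when further indeterminates are adjoined to $K$.

**Claim B.2.** *The rank of $\Gamma$ does not drop modulo any mixed $h$.*

*Proof.* For this proof, rename $q$ as $q_{Du+1}$, and put $L=K(q_1,\dots,q_{Du+1})$. The rank of $\Gamma$ is $\dim\mathcal S_{Du+1}$ plus the dimension of the image of $U(p)$ in $\mathcal E/\mathcal S_{Du+1}$.

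This quotient is defined over $L$. It is a direct sum of cyclic modules $L[\tau]/(\tau^e)$, so it embeds in $\big(L((\tau))/L[[\tau]]\big)^a$ for some $a$. The images of the $u$ generators lift to an $a\times u$ matrix $\Theta(p)$ over $L[p][\tau^{-1}]$, of degree at most $D$ in $p$.

Choose a minor of $\Theta$ with the largest pole order in $\tau$. Let $\gamma\in L[p]$ be the coefficient of its lowest power of $\tau$. Then $\gamma\ne0$ and $\deg\gamma\le Du$. By Fact A.4, the rank of $\Gamma$ does not drop at any value of $p$, over any extension of $L$, at which $\gamma$ is nonzero.

The $Du+1$ polynomials $h(p,q_j)$ are irreducible in $K[p,q_1,\dots,q_{Du+1}]$. They involve different variables, so they are pairwise non-associate. Each has positive degree in $p$, so by Gauss's lemma they remain irreducible and non-associate in $L[p]$. Hence one of them does not divide $\gamma$, and the rank does not drop modulo that one. Permuting the $q_j$ only permutes the columns of $\Gamma$, so the same holds for $j=Du+1$. $\square$

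We now finish the proof. By $(R_s)$, there is a vector $\pi(p,q)\in U(p)$ with entries in $K(p,q)$ such that $\varphi(p,q)-\pi(p,q)\in W(q)$. Let $K'=K(q_1,\dots,q_t)$. A bar denotes the image in $\mathcal E/\mathcal S_t$, written in a fixed $K'$-basis.

Let $h$ be mixed. By Claim B.2, $\Gamma$ has a minor of size $\operatorname{rank}\Gamma$ that is not divisible by $h$. Cramer's rule with this minor gives
$$\varphi(p,q)=\pi_1+\pi_2,\qquad \pi_1\in U(p),\quad\pi_2\in W(q)+\mathcal S_{Du},$$
where no denominator is divisible by $h$. By Claim B.1, $\pi-\pi_1\in\mathcal S_t$. So $\bar\pi=\bar\pi_1$ has no pole along $h$.

The entries of $\pi$ have a common denominator in $K[p,q]$, and we have just shown that its mixed factors cancel in $\bar\pi$. Thus $\bar\pi$ has a common denominator of the form $d_1(p)d_2(q)$, and we may substitute $q=p$.

The inclusion $\bar\pi\in\overline{U(p)}$ is a system of linear equations with coefficients in $K'(p)$. The inclusion $\bar\varphi-\bar\pi\in\overline{W(q)}$ is a system with coefficients in $K'(q)$. Both survive the substitution. Hence
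$$\varphi(p,p)\in U(p)+W(p)+\mathcal S_t\quad\text{in }\mathcal E.$$
Renaming $p$ as $q_{t+1}$ puts a diagonal entry of the grid in the module generated by the off-diagonal entries. This contradicts separation. $\square$

## B.2 Proof of Theorem 2.3(a) and (b)

Let $\psi$ be any vector of $\rho\ge1$ real polynomials, of degree at most $D$ in each of $p$ and $q$. Form the $r^2\times\rho$ matrix with rows $\psi(p_l,p_m)$. For a set $I$ of $\rho$ rows, let $\Delta_I(\mathbf p)$ be the corresponding minor. Call $I$ *bad* if it omits some diagonal position $(j,j)$.

**Claim B.3.** *Let $\psi$ instead have coefficients in $\mathbb R[\tau]/(\tau^M)$. If all bad minors vanish and some minor does not, then $\psi$ is separated.*

*Proof.* A nonzero minor $\Delta_I$ uses every row $(j,j)$. If that row were a combination of the other rows, multilinearity would express $\Delta_I$ as a combination of minors omitting $(j,j)$. All of those vanish. $\square$

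Now take a scheme of width $k$. Let $\rho\le k$ be the generic dimension of $\mathcal W(\mathbf p)$. If $\rho=0$ then $\operatorname{res}=r$, so assume $\rho\ge1$. Let $\psi$ consist of $\rho$ of the products $f_i(p)g_i(q)$ that give a basis of $\mathcal W(\mathbf p)$ for almost every $\mathbf p$.

The squared distance to a span is a ratio of Gram determinants. By Cauchy–Binet, almost everywhere,
$$\operatorname{res}(\mathbf p)=\sum_{j=1}^r\frac{\sum_{I\not\ni(j,j)}\Delta_I(\mathbf p)^2}{\sum_I\Delta_I(\mathbf p)^2}\ \ge\ \frac{\sum_{I\text{ bad}}\Delta_I(\mathbf p)^2}{\sum_I\Delta_I(\mathbf p)^2}. \tag{2}$$

**Part (a).** If $\operatorname{res}=0$ on a set of positive measure, every bad minor is the zero polynomial. Apply Claim B.3 and Theorem 4.1 with $M=1$.

**Part (b).** Let $\|\cdot\|$ denote the Euclidean norm of a coefficient vector. We claim that for each $1\le\rho\le r^2/(8(D+1))$ there is $c>0$ such that
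$$\sum_{I\text{ bad}}\|\Delta_I\|^2\ge c\sum_I\|\Delta_I\|^2\qquad\text{for all }\psi. \tag{3}$$

Suppose not. Both sides are homogeneous of the same degree in $\psi$. So the set
$$\Big\{(\psi,\eta):\ \|\psi\|^2=1,\ \ \sum_{I\text{ bad}}\|\Delta_I\|^2<\eta\sum_I\|\Delta_I\|^2\Big\}$$
has a limit point with $\eta=0$. Fact A.3 gives an analytic curve $(\psi_\tau,\eta_\tau)$ that lies in this set for $\tau>0$ and has $\eta_0=0$.

The minors of $\psi_\tau$ are not all zero, because the inequality is strict. Let $e$ be their least order of vanishing in $\tau$. Since $\eta_\tau\to0$, every bad minor vanishes to order greater than $e$. By Claim B.3, the Taylor series of $\psi_\tau$ modulo $\tau^{e+1}$ is separated. This contradicts Theorem 4.1 and proves (3).

Finally, rescale the minors so that $\sum_I\|\Delta_I\|^2=1$. Tuples of polynomials of bounded degree with this normalization that satisfy (3) form a compact set. There are finitely many values of $\rho$, so (2) and Fact A.1 complete the proof. $\square$

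## B.3 Proof of Theorem 2.3(c)

Let $\ell=\min\{r,\lceil D/2\rceil\}$ and $m=\lceil r/\ell\rceil$. The points are $p=(\lambda,v)\in\mathbb R\times\mathbb R^m$. Fix distinct reals $\theta_1,\dots,\theta_{2\ell-1}$. For each $\nu\le2\ell-1$ and $1\le a\le b\le m$, take the feature
$$f=g=(v_a+v_b)\prod_{\nu'\ne\nu}(\theta_{\nu'}-\lambda). \tag{4}$$
The degree is $2\ell-1\le D$. The width is
$$(2\ell-1)\binom{m+1}2\le\frac{r^2}\ell+3r+2\ell.$$
This is at most $2r^2/D+5r$ when $\ell=\lceil D/2\rceil$. When $\ell=r$, the width is exactly $2r-1$.

To show that $\operatorname{res}=0$, we may assume $r=\ell m$. Otherwise add generic points and restrict to a principal submatrix at the end.

Let $\Lambda=\operatorname{diag}(\lambda_j)$, and let $V\in\mathbb R^{r\times m}$ have rows $v_j^\top$. For almost every $\mathbf p$, the $\lambda_j$ are distinct, they avoid the $\theta_\nu$, and the square matrix $[V,\Lambda V,\dots,\Lambda^{\ell-1}V]$ is invertible. The last property needs only one example. Take each standard basis vector $\ell$ times as a row of $V$. Up to permutations, the matrix is then a direct sum of Vandermonde matrices.

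Multiplying on both sides by the inverse of the diagonal matrix $\prod_\nu(\theta_\nu I-\Lambda)$ turns $\mathcal W(\mathbf p)$ into
$$\mathcal W'=\operatorname{span}\big\{(\theta_\nu I-\Lambda)^{-1}V\Sigma V^\top(\theta_\nu I-\Lambda)^{-1}:\ \nu\le2\ell-1,\ \Sigma=\Sigma^\top\big\}.$$
It suffices to show that $e_je_j^\top\in\mathcal W'$ for each $j$.

Solve $\Lambda^\ell V+\sum_{i<\ell}\Lambda^iVQ_i=0$ for $m\times m$ matrices $Q_i$, and set $Q(\theta)=\theta^\ell I+\sum_{i<\ell}\theta^iQ_i$. Row $j$ of the equation says that $v_j^\top Q(\lambda_j)=0$. Hence
$$P(\theta)=(\theta I-\Lambda)^{-1}VQ(\theta)$$
is a matrix polynomial of degree at most $\ell-1$. For any $w\in\mathbb R^m$, the polynomial $P(\theta)ww^\top P(\theta)^\top$ has degree at most $2\ell-2$. It takes values in $\mathcal W'$ at the $2\ell-1$ nodes, so it does so for every $\theta$.

Each $v_j$ is nonzero, so $\det Q$ vanishes at the $r$ distinct points $\lambda_j$. It is monic of degree $\ell m=r$, so these roots are simple. Jacobi's formula gives
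$$\operatorname{tr}\big(\operatorname{adj}Q(\lambda_j)\,Q'(\lambda_j)\big)\ne0.$$
Thus $Q(\lambda_j)$ has rank $m-1$, and its adjugate equals $wv_j^\top$ for some $w$ with $Q(\lambda_j)w=0$ and $v_j^\top Q'(\lambda_j)w\ne0$. For this $w$,
$$P(\lambda_j)w=\big(v_j^\top Q'(\lambda_j)w\big)e_j.$$
Therefore $e_je_j^\top\in\mathcal W'$. $\square$

## B.4 Proof of the upper bound in Theorem 2.4

Define $(d_0,d_0')=(0,1)$ and $(d_{i+1},d_{i+1}')=(d_i+d_i',\,2d_i)$. Then $d_t=(2^t-(-1)^t)/3\ge2^t/4$ for $t\ge1$. Take the scheme (4) with $D=d_t$. Its width is at most $8r^2/2^t+5r$.

Start with one Gaussian vector $x$ in the first mode, one Gaussian vector $y$ in the second, and the columns of a Gaussian $n\times(m+2)$ matrix $G$ in the third. This is allowed because $m+2\le r+2\le n-r$. Put $\alpha_j=a_j^\top x$, $\beta_j=b_j^\top y$ and $\zeta_j=G^\top c_j$.

We claim that after $i$ rounds there is a monomial $\pi$ such that, for every form $h$ of degree $d_i$, the method can have a first-mode vector whose inner product with each $a_j$ is $\pi(\alpha_j,\beta_j)h(\zeta_j)$. The same holds in the second mode, and in the third with degree $d_i'$, each with its own monomial. This is clear for $i=0$. A contraction multiplies the inner products, and products of forms of two given degrees span all forms of the total degree. The claim follows by induction. For $i\ge1$ these vectors are combinations of contractions, so they lie in the spans of the true factors.

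Write $\zeta=(\zeta^0,\zeta^1,v)$ and $\lambda=\zeta^1/\zeta^0$. Multiplying any feature (4) by $(\zeta^0)^{d_t-1}$ gives a form of degree $d_t$ in $\zeta$. The method therefore obtains $X=AD_1\Xi$ and $Y=BD_2\Upsilon$, with $D_1,D_2$ diagonal and almost surely invertible. The points $(\lambda_j,v_j)$ have a joint density, so Theorem 2.3(c) and Lemma 3.1 give an exact fit. $\square$

## B.5 Proof of Theorem 2.2

We have $Y^{(0)}\odot Z^{(0)}=y\otimes Z^{(0)}$ as a Kronecker product. Its transposed pseudoinverse is $(y\otimes GS)/\|y\|^2$. So, up to nonzero scalars,
$$x_i^{(1)}=T(\cdot,y,GS_i),\qquad y_i^{(1)}=T(x,\cdot,GS_i).$$
The matrices $S_iS_i^\top$ span the symmetric matrices. Hence the span of the $x_i^{(1)}\otimes y_i^{(1)}$ contains $T(\cdot,y,h)\otimes T(x,\cdot,h)$ for every $h$ in the column space of $G$.

Take $h_j=G(C^\top G)^{-1}e_j$, so that $C^\top h_j=e_j$. Define
$$\xi_j=\frac{E(\cdot,y,h_j)}{b_j^\top y},\qquad \xi_j'=\frac{E(x,\cdot,h_j)}{a_j^\top x},\qquad \eta=\max_j\max\{\|\xi_j\|,\|\xi_j'\|\}.$$
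The span contains $(w_ja_j+\xi_j)\otimes(w_jb_j+\xi_j')$. If $w_j>\eta$, tensoring this with $c_j/w_j$ approximates the $j$-th component to within $2\eta+\eta^2/w_j\le3\eta$. If $w_j\le\eta$, we omit the component. Thus
$$\operatorname{err}(X^{(1)},Y^{(1)})^{1/2}\le\|E\|_F+3r\eta. \tag{5}$$

It remains to bound $\eta$. Put $\sigma=\sigma_r(C)\le1$. Write $C=VR$, where $V$ has $r$ orthonormal columns. The matrices $G_1=V^\top G$ and $G_2=(I-VV^\top)G$ are independent, and
$$h_j=VR^{-\top}e_j+G_2G_1^{-1}R^{-\top}e_j.$$
Conditionally on $G_1$, we therefore have $\mathbb E[h_jh_j^\top]\preceq\sigma^{-2}(1+\|G_1^{-1}\|^2)I$. Consequently
$$\mathbb E\big[\|E(\cdot,y,h_j)\|^2\,\big|\,G_1\big]\le\sigma^{-2}(1+\|G_1^{-1}\|^2)\|E\|_F^2,$$
and the same bound holds for $E(x,\cdot,h_j)$.

With suitable constants, each of the following steps fails with probability at most $\delta/3$.

1. The square Gaussian matrix $G_1$ satisfies $\|G_1^{-1}\|=O(\sqrt r/\delta)$ [Ede88].
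2. Given this, Markov's inequality and a union bound show that all $2r$ numerators in $\xi_j,\xi'_j$ have norm $O(r\delta^{-3/2}\sigma^{-1})\|E\|_F$.
3. All $2r$ denominators, which are standard Gaussians, have magnitude $\Omega(\delta/r)$.

Hence $\eta=O(r^2\delta^{-5/2}\sigma^{-1})\|E\|_F$, and (5) proves the theorem. $\square$

**Comparison with the Gaussian start.** Suppose $E=0$, all $w_j>0$, and $A,B,C$ have full column rank. If $k<r^2$ and $k\le n$, a Gaussian start almost surely fails to fit $T$ in two iterations.

To see this, choose $Z^{(0)}$ with orthonormal columns such that $C^\top Z^{(0)}$ has no zero entry. Then $x_i^{(1)}\propto T(\cdot,y_i^{(0)},z_i^{(0)})$ and $y_i^{(1)}\propto T(x_i^{(0)},\cdot,z_i^{(0)})$. By choosing $X^{(0)}$ and $Y^{(0)}$, we can make the $k$ products $x_i^{(1)}\otimes y_i^{(1)}$ nonzero multiples of distinct matrices $a_l\otimes b_m$ other than $a_1\otimes b_1$.

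At this start the matrix $[X^{(1)}\odot Y^{(1)},\,a_1\otimes b_1]$ has rank $k+1$. Its entries are rational functions on the starts whose Khatri–Rao products have full column rank, so it has rank $k+1$ almost surely. The same holds for $[X^{(0)}\odot Y^{(0)},\,a_1\otimes b_1]$ and for the other pairs of modes. Since $a_1\otimes b_1$ is a combination of slices of $T$, all six least squares values are positive.
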